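# An Approximate Eckart–Young Theorem for Dynamic Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares estimation of a dynamic factor model with $q$ factors and filter length $m$ is a nonconvex problem. Its theory concerns the global minimizer, which alternating least squares need not find. We show that, for every $T\times N$ panel, polynomially many singular value decompositions and exact arithmetic operations produce a model with the same number of factors and a nearly optimal fit. Its residual norm is at most $1+\epsilon$ times the global minimum, plus $\xi$ times the norm of the data. The price is a longer filter, of length $O(qm\epsilon^{-2}\log^3(T/(\epsilon\xi)))$. If the filter may not be lengthened, the problem is solvable in polynomial time for each fixed $(q,m)$. When $m$ is part of the input, it is NP-hard to solve to inverse polynomial accuracy. As an application, we determine a bounded number of dynamic factors in polynomial time, allowing nonstationary factors and a known bound $m$ on the filter length that is nearly as large as $T$. We assume sub-Gaussian errors, a Gaussian white noise component in the factors, data of polynomial size, and a factor strength exceeding $1+Nm/T$ by a power of $\log T$. The last condition is necessary up to logarithms.

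## 1 Introduction

Estimation of static factor models rests on the theorem of Eckart and Young (1936). For every data matrix, the singular value decomposition gives the least squares fit with $q$ factors. The estimator studied in theory is therefore the one computed in practice.

The situation changes when lagged factors enter, as in $x_t=\sum_{k=0}^{m-1}\lambda_kf_{t-k}+\varepsilon_t$. Ha (2026) fits this model directly by least squares. He shows that the fitted values determine the number of factors $q$ and the filter length $m$, without a parametric model for the factors. His theorems concern a global minimizer. As he points out, alternating least squares need not reach one, and he uses several starting values.

Two substitutes can be computed. The first is principal components with $qm$ static factors. It fits at least as well as the dynamic model, but it does not reveal $q$, and it is vacuous once $qm\ge N$. The second is principal components on separate frequency bands. It keeps $q$ factors, but holds the loadings constant on each band. The resulting error is proportional to the signal, so it is present even in noiseless data and is large when a factor is strong or trending.

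This paper asks whether one can keep $q$ factors and match the global minimum for every panel. We show that one can, up to a factor $1+\epsilon$ and a numerical tolerance, if the filter may be longer. For fixed accuracy and a polynomially small tolerance, the filter grows by a factor of order $q\log^3T$. No assumption is made on the data.

The argument has three parts. In the frequency domain, a dynamic factor model is a curve of $q$-dimensional subspaces. This curve may turn arbitrarily fast, but it has low algebraic degree, so it is nearly constant on each of a small number of bands. On such a band, the remaining movement can be regressed on the observed data in place of the unobserved factors. A ridge penalty keeps the resulting bias below a small fraction of the residual, and the penalized problem has a closed-form solution. Finally, the fits on different bands can be joined into one finite filter without adding a factor.

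### 1.1 Related literature and contributions of this paper

The least squares problem appears in several fields. In statistics it underlies the generalized dynamic principal components of Peña and Yohai (2016), a sample counterpart of Brillinger (1981). Smucler (2019) proves consistency of the global minimizer. In system theory it is a form of global total least squares (Roorda and Heij, 1995) and of structured low-rank approximation (Markovsky, 2008), both usually treated by local optimization. With one factor it is multichannel blind deconvolution.

The available computational guarantees restrict the data. The convex relaxation of Cifuentes (2021) is exact under low noise. Lee, Tian and Romberg (2018) analyze blind deconvolution when the filters lie in random subspaces. Ostrovskii (2024) gives a tractable, nearly minimax estimator of a scalar signal that obeys an unknown recurrence without inputs, observed in Gaussian noise.

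For the number of dynamic factors, Bai and Ng (2007), Amengual and Watson (2007) and Ha (2026) assume a fixed static rank. Hallin and Liška (2007) and Onatski (2009) allow the infinite filters of Forni et al. (2000), under stationarity and summability conditions.

We make three contributions.

First, Theorem 1 gives the approximation guarantee just described, in time polynomial in $N$ and $T$ whatever the values of $q$ and $m$. We know of no earlier polynomial-time method with a relative-error guarantee that preserves the number of factors. With additional factors, the result extends to the dynamic singular values of Ha (2026).

Second, Theorem 2 treats the exact problem. It is tractable for each fixed structure, and NP-hard when the filter length varies, already for one factor.

Third, Theorem 3 determines the number of factors for long filters and nonstationary factors, under Assumptions 1–3 of Section 4. Its condition on factor strength is optimal up to logarithms.

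Several ingredients are classical. The boundary term in (2) and polynomial approximation on frequency bands are used in system identification (Pintelon and Schoukens, 2012). Propositions 1 and 2 are subspace-valued relatives of the correspondence between rational and piecewise polynomial approximation (Petrushev and Popov, 1987). Proposition 2 uses a construction of Newman (1964). The local fit is a variant of reduced-rank regression (Anderson, 1951), and the bands are selected by tree pruning (Donoho, 1997).

Section 2 relates the model to piecewise representations in frequency. Section 3 gives the estimator and its guarantee. Section 4 treats the number of factors, and Section 5 concludes. Proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j(\cdot)$ for the $j$-th largest singular value. A prime denotes the transpose, a star the conjugate transpose, and $L$ the lag operator. $P_G$ is the projection on the columns of $G$, and $M_G=I-P_G$. The letter $\kappa$ denotes a universal constant that may change between lines. Except in Theorem 2, running time counts exact operations on real numbers and singular value decompositions.

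## 2 Model and Representations

### 2.1 Model

Let $X$ be the $T\times N$ matrix with rows $x_t'$, where $T\ge3$. For $1\le q\le N$ and $m\ge1$, let $\mathcal C_{q,m}$ be the set of $T\times N$ matrices with rows $c_t'$ of the form

$$c_t=\sum_{k=0}^{m-1}\lambda_kf_{t-k},\qquad \lambda_k\in\mathbb R^{N\times q},\qquad f_{2-m},\dots,f_T\in\mathbb R^q. \tag{1}$$

The factors, including their presample values, are unrestricted. The set $\mathcal C_{q,m}$ is a cone and increases with $q$ and $m$. It need not be closed. Put $\mathcal C_{0,m}=\{0\}$ and define

$$d_{q,m}(X)=\inf_{C\in\mathcal C_{q,m}}\|X-C\|_F,\qquad \delta_{q+1,m}(X)=\inf_{C\in\mathcal C_{q,m}}\|X-C\|.$$

The first quantity is the optimal least squares residual. The second is the dynamic singular value of Ha (2026).

Let $z_j=e^{-2\pi ij/T}$ for $j=0,\dots,T-1$. A tilde denotes the unitary Fourier transform, written as a row: $\tilde x_j=T^{-1/2}\sum_{t=1}^Tz_j^{t-1}x_t'$. Since $z_j^T=1$, equation (1) gives

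$$\tilde c_j=\tilde f_j\Lambda(z_j)+\pi(z_j), \tag{2}$$

where

$$\Lambda(z)=\sum_{k=0}^{m-1}\lambda_k'z^k,\qquad \pi(z)=T^{-1/2}\sum_{k=1}^{m-1}\sum_{t=1-k}^0z^{k+t-1}(f_t-f_{T+t})'\lambda_k'.$$

Both polynomials have degree below $m$. The term $\pi$ carries the boundary effects. It can be large, and we retain it throughout.

### 2.2 Frequency Bands

For $0\le\ell\le\lceil\log_2T\rceil$, the *bands of level $\ell$* are the nonempty sets

$$I=\{j:(a-1)2^\ell<j\le a2^\ell,\ j<T/2\},\qquad a=1,2,\dots,$$

together with their mirror images under $j\mapsto T-j$. The base point of $I$ is $w=z_{\min I}$, and that of its mirror image is $\bar w$. The sets $\{0\}$ and, for even $T$, $\{T/2\}$ are also bands of level zero, with base points $1$ and $-1$. Any two bands are nested or disjoint.

A *partition* always means a mirror-symmetric partition of $\{0,\dots,T-1\}$ into bands. We write $\tilde X_I$ for the matrix with rows $\tilde x_j$, $j\in I$.

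On a band of level $\ell$, put $h=2\pi2^\ell/T$ and use the local coordinate

$$\zeta_I(z)=\frac{8(z-w)}{(1+8h)w-z},\qquad\text{with inverse}\qquad z=w+\frac{8hw\zeta}{8+\zeta}. \tag{3}$$

Write $\zeta_j=\zeta_I(z_j)$ for $j\in I$. On the unit circle, $|(1+8h)w-z|^2=64h^2+(1+8h)|z-w|^2$. Hence $|\zeta_I|\le8$ on the circle, and $|\zeta_j|\le1$. Also, $|\zeta|\le4$ implies $|z-w|\le8h$.

### 2.3 Piecewise Representations

The first result says that every dynamic factor model is nearly static on each of a few bands.

**Proposition 1 (Local representation).** *Let $C$ lie in the closure of $\mathcal C_{q,m}$, with $\|C\|_F\le1$. Let $0<\eta\le1$ and $s=8/\eta$. There is a partition with at most $\kappa_0qm\eta^{-1}\log T$ bands, where $\kappa_0$ is universal, such that on each of its bands $I$ of positive level,*

$$\tilde c_j=\tilde c_jP+(\tilde c_j,\ s)\sum_{k\ge0}H_k\zeta_j^k\quad(j\in I),\qquad \sum_{k\ge0}16^k\|H_k\|_F^2\le\eta^2. \tag{4}$$

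*Here $P$ is an orthogonal projection of rank $q$ and $H_k\in\mathbb C^{(N+1)\times N}$. Both depend on $I$.*

The factors do not appear in (4). The bounds also do not depend on the conditioning of $\Lambda(z)$, which may have zeros arbitrarily close to the unit circle.

For the converse direction, call a real matrix *piecewise of order $(q,D)$* on a partition if its Fourier rows are

$$y_jB_I(\zeta_j)+b_I(\zeta_j),\qquad j\in I. \tag{5}$$

Here $y_j\in\mathbb C^{1\times q}$, and $B_I$ and $b_I$ are $q\times N$ and $1\times N$ polynomials of degree at most $D$. The vectors $y_j$ and the coefficients on mirror bands are required to be complex conjugates.

**Proposition 2 (Return to a finite filter).** *Let $\check C$ be piecewise of order $(q,D)$ on a partition with $K$ bands. Suppose that all $y_j$ and all coefficients in (5) have norm at most $s$, where $s\ge1$. For $0<\xi<1$, there is $\hat C\in\mathcal C_{q,M}$ with*

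$$\|\hat C-\check C\|_F\le\xi,\qquad M\le\kappa K\{D+\log(Ts/\xi)\}\log T.$$

*Its factors and loadings can be computed in time polynomial in $N$, $T$, $D$ and $\log(s/\xi)$.*

## 3 Estimation

Scale the data so that $\|X\|_F\le1$. Given $(q,m)$, an accuracy $\epsilon\in(0,1]$ and a tolerance $\xi\in(0,1/2]$, set

$$\eta=(\epsilon/20)^2,\qquad s=8/\eta,\qquad K=\kappa_0qm\eta^{-1}\log T.$$

Let $D$ be the least integer for which $\nu:=2^{-D}(2+s\sqrt T)\le\xi/(6\sqrt T)$.

*Step 1: regression.* On a band $I$ of positive level, put $Z=\operatorname{diag}(\zeta_j)_{j\in I}$ and $X^+=(\tilde X_I,\ s\mathbf 1)$. Form the regressors

$$R=\big(X^+,\ 3^{-1}ZX^+,\ \dots,\ 3^{-D}Z^DX^+\big).$$

For each power of two $\mu\in[\nu,120/\epsilon]$, minimize

$$\|\tilde X_I-Y-R\Theta\|_F^2+\mu^2\|\Theta\|_F^2$$

over all $\Theta$ and all $Y$ of rank at most $q$. The solution is explicit. Let $W=(I+\mu^{-2}RR^*)^{-1/2}$, and let the columns of $A$ be $q$ leading right singular vectors of $W\tilde X_I$. Then $Y=\tilde X_IAA^*$, and the residual and coefficients are

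$$U=W^2\tilde X_I(I-AA^*),\qquad\Theta=\mu^{-2}R^*U. \tag{6}$$

Discard $\mu$ if $\|\Theta\|>1/6$.

*Step 2: inversion.* Split $\Theta$ into blocks $\Theta_0,\dots,\Theta_D$ conformably with $R$. Let $Q(\zeta)$ be the first $N$ rows of $\sum_k\Theta_k(\zeta/3)^k$, and let $\omega(\zeta)$ be its last row. Put $S(\zeta)=(I-Q(\zeta))^{-1}$. The *candidate fit* is (5) with $y_j=\tilde x_jA$, where $B_I$ and $b_I$ are the Taylor polynomials of degree $D$ of $A^*S$ and $s\omega S$.

Keep the candidate with the smallest residual in Frobenius norm, and use its conjugate on the mirror band. On a band $\{j\}$ of level zero, fit exactly by taking $y_j=0$, $B_I=0$ and $b_I=\tilde x_j$.

*Step 3: selection of bands.* Among partitions with at most $K$ bands, choose one that minimizes the total squared residual. This is a dynamic program on the tree of bands: for each band and budget, either keep the band or divide the budget between its children. Call the resulting matrix $\check C$.

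*Step 4: return to the time domain.* Apply Proposition 2 to $\check C$ with tolerance $\xi/2$, obtaining $\hat C$.

### 3.1 Approximation Guarantee

**Theorem 1 (Approximate dynamic Eckart–Young theorem).** *Let $X$ be any nonzero real $T\times N$ matrix, and let $1\le q\le N$, $m\ge1$, $0<\epsilon\le1$ and $0<\xi\le1/2$. Applied to $X/\|X\|_F$ and then rescaled, the procedure returns the factors and loadings of a matrix $\hat C\in\mathcal C_{q,M}$ such that*

$$\|X-\hat C\|_F\le(1+\epsilon)\,d_{q,m}(X)+\xi\|X\|_F$$

*and*

$$M\le\kappa\,\frac{qm}{\epsilon^2}\,\log^2T\,\log\frac{T}{\epsilon\xi}. \tag{7}$$

*The procedure is deterministic. Its running time is polynomial in $N$, $T$ and $\log(1/(\epsilon\xi))$.*

**Remark.** The theorem is informative when the bound in (7) is below $T$, since a filter of length $T$ fits any panel. The tolerance enters only through its logarithm, so the common component may exceed the residual by any fixed power of $T$ at the cost of a constant in (7). The theorem also gives a computable lower bound on $d_{q,m}(X)$, with which the output of alternating least squares can be compared.

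The additional lags can be exchanged for factors. By Proposition 1 of Ha (2026), $\mathcal C_{q,M}\subseteq\mathcal C_{q',m}$ whenever $q'\ge q$ and $q'm\ge qM$. The same fit therefore has filter length $m$ with $O(q^2\epsilon^{-2}\log^3(T/(\epsilon\xi)))$ factors. Unlike the static count $qm$, this bound does not grow with $m$.

Repeated application gives a guarantee in spectral norm.

**Corollary 1 (Dynamic singular values).** *In the setting of Theorem 1, one can compute $\hat C\in\mathcal C_{q',M}$ with*

$$\|X-\hat C\|\le(1+\epsilon)\,\delta_{q+1,m}(X)+\xi\|X\|,$$

*where $M$ satisfies (7) and $q'\le\kappa q\epsilon^{-1}\log(2N)\log\{8\epsilon^{-1}\log(2/\xi)\}$. The running time is polynomial in $N$, $T$, $1/\epsilon$ and $\log(1/\xi)$.*

### 3.2 The Exact Problem

Suppose now that neither $q$ nor $m$ may be increased. The data are rational, and time is measured in bit operations.

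**Theorem 2 (Complexity of exact least squares).**

*(a) Fix $(q,m)$. Given $X$ and a rational number $v$, one can decide in polynomial time whether some $C\in\mathcal C_{q,m}$ has $\|X-C\|_F^2\le v$, and find one if so. The exponent of the polynomial is $O(q^2m^2)$.*

*(b) If $m$ is part of the input, it is NP-hard to approximate $d_{1,m}^2(X)$ within the factor $1+T^{-16}$.*

Part (a) is a direct application of the theory of quadratic maps (Barvinok, 1993; Grigoriev and Pasechnik, 2005). With bisection, it gives the global minimum to any accuracy for each fixed structure. Part (b) excludes an efficient exact analogue of the Eckart–Young theorem, unless P = NP. It does not exclude an approximation with unchanged filter length at a fixed accuracy.

## 4 Determining the Number of Dynamic Factors

### 4.1 Assumptions

Let $X=C_0+E$, where $C_0\in\mathcal C_{q_0,m}$ has loading polynomial $\Lambda$. We assume $1\le q_0\le q_{\max}\le N$, with $q_{\max}$ fixed. The number $m$ is a known upper bound on the filter length. Limits are taken as $T\to\infty$, and both $N$ and $m$ may depend on $T$.

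**Assumption 1 (Sub-Gaussian errors).** There is a constant $\sigma$ such that $\mathbb E\exp\{\operatorname{tr}(Y'E)\}\le\exp(\sigma^2\|Y\|_F^2/2)$ for every nonrandom $T\times N$ matrix $Y$.

**Assumption 2 (Nondegenerate factors).** For $1\le t\le T$, $f_t=f_t^\circ+u_t$. The $u_t$ are independent $N(0,I_{q_0})$ vectors, independent of the pair consisting of $(f_t^\circ)$ and the loadings.

**Assumption 3 (Strength and size).** There are constants $\alpha,a>0$ and numbers $\theta=\theta_T>0$ such that $N\le T^a$ and, with probability approaching one, $\|C_0\|_F\le T^a$ and $\sigma_{q_0}^2(\Lambda(z_j))\ge\theta$ for at least $\alpha T$ indices $j$.

Assumption 1 covers centered Gaussian errors with any serial and cross-sectional dependence, provided the covariance matrix of all $NT$ errors has bounded norm. The errors may depend on the factors.

Assumption 2 leaves $f_t^\circ$ unrestricted. After rescaling, it covers Gaussian factors that are independent of the loadings and whose joint covariance matrix over the sample is bounded below. Unit roots, deterministic trends and breaks in the mean are thus allowed.

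In Assumption 3, pervasive factors have $\theta$ of order $N$. The factors may have very different strengths, and the static rank may equal $N$.

These assumptions separate the true model from every model with fewer factors, even one with a very long filter.

**Proposition 3 (Separation).** *Under Assumptions 2 and 3, if $m\le M=o(T)$, then with probability approaching one*

$$d_{q_0-1,M}^2(C_0)\ge\alpha\theta T/24.$$

Suppose $M$ is fixed and $\theta$ is of order $N$. The matrices being compared then have bounded rank, so the proposition verifies the high-level Assumption 4 of Ha (2026) under our Assumptions 2 and 3.

### 4.2 Selection Based on an Information Criterion

Put $\varkappa=NT+\|X\|_F$. Apply Steps 1–3 to $X/\varkappa$ with structure $(q,m)$, $\epsilon=1$ and $\xi=1/\varkappa$. Multiply the result by $\varkappa$ and call it $\check C_q$. In the manner of Bai and Ng (2002), define

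$$\hat q=\operatorname*{arg\,min}_{1\le q\le q_{\max}}\left\{\frac{\|X-\check C_q\|_F^2}{NT}+q\,g(N,T)\right\},\qquad a_{NT}=\left(\frac1N+\frac mT\right)\log^3T.$$

**Theorem 3 (Consistency with long filters).** *Suppose that Assumptions 1–3 hold and that*

$$\frac{m\log^3T}{T}\to0,\qquad\frac{g(N,T)}{a_{NT}}\to\infty,\qquad\frac{Ng(N,T)}{\theta}\to0.$$

*Then $\mathbb P\{\hat q=q_0\}\to1$, and $\|\check C_{\hat q}-C_0\|_F^2/(NT)=O_p(a_{NT})$.*

For example, take $g=a_{NT}\log T$. The conditions on the penalty then hold if $\theta$ is of larger order than $(1+Nm/T)\log^4T$. Only the logarithms in this requirement can be improved.

**Proposition 4 (Necessity of the strength condition).** *Let $N\to\infty$, $N\le T^a$, $m\le T$ and $\theta=O(1+Nm/(T\log T))$. There are two sequences of models, with $q_0=1$ and $q_0=2$, that satisfy Assumptions 1–3 with this $\theta$ and whose panels coincide with probability approaching one. No estimator of $q_0$ is consistent under both.*

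## 5 Conclusion

For every panel, the best dynamic factor fit can be nearly matched in polynomial time with the same number of factors and a longer filter. Under Assumptions 1–3, this determines the number of factors down to the smallest possible strength, up to logarithms.

Our constants are large, and we make no claim about finite-sample performance or about the numerical stability of Step 4. We also do not estimate the exact filter length when it grows with $T$. It remains open whether a filter of length $O(m)$ suffices in Theorem 1 at fixed accuracy.

## 6 Appendix

### 6.1 Proof of Proposition 1

*Step 1: Reduction to full rank.* The set of matrices satisfying the conclusion is closed. Indeed, there are finitely many partitions, and $P$ ranges over a compact set. The bound in (4) allows a diagonal subsequence of the $H_k$, with uniformly small tails.

Since $\mathcal C_{q,m}$ is a cone, we may therefore assume that $C\in\mathcal C_{q,m}$ and that $\Lambda(z)$ has rank $q$ on the unit circle. To arrange the latter, perturb $\lambda_0$ so that one $q\times q$ minor of $\Lambda$ is not identically zero. Then replace $\lambda_k$ by $\varrho^k\lambda_k$, with $\varrho$ near one, to move the zeros of that minor off the circle.

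*Step 2: A bounded rational function.* By (2), the vector $(\tilde c_j,s)$ lies in the row space of $\Lambda^+(z_j)$, where

$$\Lambda^+(z)=\begin{pmatrix}\Lambda(z)&0\\ \pi(z)&s\end{pmatrix}.$$

Let $p(z)$ be the vector of maximal minors of $\Lambda^+(z)$. It has degree at most $n=2qm$ and does not vanish on the circle. By the Fejér–Riesz theorem, $\|p\|=|a|$ on the circle for a polynomial $a$ of degree at most $n$ with no zeros in the closed unit disc. Put

$$u=p/a,\qquad a^\#(z)=z^n\overline{a(1/\bar z)},\qquad\beta=a^\#/a.$$

Up to a constant of modulus one, $\beta$ is a product of $n$ factors $\beta_\alpha(z)=(z-\alpha)/(1-\bar\alpha z)$ with $|\alpha|<1$.

The function $u$ is analytic on $|z|\le1$. The function $p/a^\#$ is analytic on $|z|\ge1$, including infinity. Both have norm one on the circle, so the maximum principle gives

$$\|u(z)\|\le1\quad(|z|\le1),\qquad\|u(z)\|\le|\beta(z)|=1/|\beta(1/\bar z)|\quad(|z|\ge1). \tag{8}$$

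*Step 3: Few bands are irregular.* It suffices to treat $0<j<T/2$, since mirror bands follow by conjugation. Fix a level and put $\rho=192h/\eta$. For a base point $w$, define

$$\psi_\alpha(w)=\sup_{|z|\le1,\ |z-w|\le\rho}\big(1-|\beta_\alpha(z)|^2\big),\qquad\text{where}\quad 1-|\beta_\alpha(z)|^2=\frac{(1-|z|^2)(1-|\alpha|^2)}{|1-\bar\alpha z|^2}.$$

Let $\vartheta$ be the angle between $w$ and $\alpha$, taking $\arg0=0$, and let $d=\max(\rho,1-|\alpha|)$. We claim that

$$\psi_\alpha(w)\le\kappa\rho d/(d+\vartheta)^2. \tag{9}$$

Note that $1-|\alpha|\le|w-\alpha|$ and $\vartheta\le\pi|w-\alpha|$. If $|w-\alpha|\le2\rho$, then $d+\vartheta\le\kappa\rho$, and (9) follows from $\psi_\alpha\le1$. Otherwise $|1-\bar\alpha z|\ge|w-\alpha|/2\ge(d+\vartheta)/\kappa$, while the numerator is at most $4\rho d$. This proves (9).

Base points at this level are separated by arcs of length $h\le d$. Summing (9) over them gives $\sum_w\psi_\alpha(w)\le\kappa\rho/h\le\kappa/\eta$.

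Call a band *regular* if the sum of $\psi_\alpha(w)$ over the $n$ zeros of $\beta$ is at most $3/4$. At most $\kappa n/\eta$ bands at each level are irregular. Starting from the top level, split every irregular band of positive level. The resulting partition has at most $\kappa_0qm\eta^{-1}\log T$ bands, and each is regular or of level zero.

*Step 4: The representation on a regular band.* On a regular band, $|\beta(z)|^2\ge1/4$ whenever $|z|\le1$ and $|z-w|\le\rho$. For $|z|\ge1$ we have $|1/\bar z-w|\le|z-w|$. By (8), $u$ is therefore analytic with $\|u\|\le2$ on the whole disc $|z-w|\le\rho$. The Schwarz lemma yields

$$\|u(z)-u(w)\|\le24h/\rho=\eta/8\qquad\text{for }|z-w|\le8h. \tag{10}$$

Let $P$ project on the row space of $\Lambda(w)$. Let $\mathcal V\subset\mathbb C^{N+1}$ be the span of that row space and the last coordinate vector. Choose an orthonormal basis of $\mathbb C^{N+1}$ that begins with a basis of $\mathcal V$. By the Cauchy–Binet formula, this change of basis acts unitarily on the minors. Let $u_0$ be the coordinate of $u$ belonging to the first $q+1$ basis vectors, and let $u_\perp$ collect the other coordinates.

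The base point is a Fourier point, say $w=z_i$. The row space of $\Lambda^+(w)$ is spanned by the rows of $(\Lambda(w),0)$ and by $(\tilde c_i(I-P),s)$. Hence

$$\|u_\perp(w)\|/|u_0(w)|=\|\tilde c_i(I-P)\|/s\le\eta/8.$$

With (10) and $\|u(w)\|=1$, this gives $\|u_\perp\|\le\eta/4$ and $|u_0|\ge1/2$ on $|z-w|\le8h$.

A subspace whose leading minor is nonzero is the graph of a linear map $H:\mathcal V\to\mathcal V^\perp$. By Cramer's rule, the entries of $H$ are, up to sign, distinct coordinates of $u_\perp/u_0$. Extend $H$ by zero on $\mathcal V^\perp$, and regard it as an $(N+1)\times N$ matrix. Then $H(z)$ is analytic with $\|H(z)\|_F\le\eta$ on $|z-w|\le8h$, and

$$\tilde c_j(I-P)=(\tilde c_j,s)H(z_j),\qquad j\in I.$$

Expand $H$ in the coordinate $\zeta$ of (3). Parseval's identity on $|\zeta|=4$ gives (4). ∎

### 6.2 Proof of Proposition 2

*Step 1: Rational indicators of bands.* For a band $I$, let $w_1$ and $w_2$ be the points of the circle half a Fourier step beyond its two ends. Choose $|c|=1$ so that $\phi(z)=c(z-w_1)/(z-w_2)$ is real on the circle and positive on the arc containing the band. It is then negative on the other arc, and $1/T\le|\phi(z_j)|\le T$ for all $j$. Put

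$$\Pi(x)=\prod_{|k|\le\lceil\log_2T\rceil}\frac{x-2^k}{x+2^k},\qquad\chi_I(z)=\frac1{1+\Pi(\phi(z))^{2p}}.$$

For $x\in[1/T,T]$, every factor of $\Pi(x)$ has modulus at most one, and some factor has modulus at most $1/3$. Also $\Pi(-x)=1/\Pi(x)$. It follows that

$$|\chi_I(z_j)-1\{j\in I\}|\le9^{-p}\qquad\text{for all }j.$$

The function $\chi_I$ has degree $O(p\log T)$ and has no pole on the circle.

*Step 2: One rational model.* Let $\mathcal B=\sum_I\chi_IB_I(\zeta_I)$ and $\mathfrak b=\sum_I\chi_Ib_I(\zeta_I)$. Replace each of these functions $F$ by $\{F(z)+\overline{F(\bar z)}\}/2$, so that it has real coefficients.

On the circle, $B_I(\zeta_I)$ and $b_I(\zeta_I)$ have norm at most $8^{D+1}s$. The matrix with Fourier rows $y_j\mathcal B(z_j)+\mathfrak b(z_j)$ is therefore within $2s^2T^{3/2}8^{D+1}9^{-p}$ of $\check C$ in Frobenius norm. A choice $p=O(D+\log(Ts/\xi))$ makes this at most $\xi/3$.

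Over a common denominator, these rows are

$$\frac{y_j}{\varphi(z_j)}\Lambda^\circ(z_j)+\frac{\pi^\circ(z_j)}{\varphi(z_j)}. \tag{11}$$

The polynomials $\varphi$, $\Lambda^\circ$ and $\pi^\circ$ are real, their degrees are below some $n=O(K(p\log T+D))$, and $\varphi(z_j)\ne0$. Add a small multiple of $1+z^n$ to $\varphi$, changing (11) by at most $\xi/3$. We may then assume that $\varphi(0)\ne0$ and that $\varphi$ has degree exactly $n$.

Let $g_t$ and $a_t$ be the real $T$-periodic sequences with transforms $y_j/\varphi(z_j)$ and $\pi^\circ(z_j)/\varphi(z_j)$. The first term of (11) is an element of $\mathcal C_{q,n}$ with factors $g_t$.

*Step 3: Absorbing the second term.* Since $\deg\pi^\circ<n$, we have $\varphi(L)a_t=0$ for $n<t\le T$. Thus $a_1,\dots,a_T$ is part of a two-sided solution of this recurrence.

Let $v$ be the two-sided scalar solution with $v_1=1$ and $v_t=0$ for $2-n\le t\le0$. The shifts $v,Lv,\dots,L^{n-1}v$ are triangular on $t=1,\dots,n$, so they span all scalar solutions. Hence $a_t=\varpi(L)v_t$ for $1\le t\le T$, where $\varpi$ is a vector polynomial of degree below $n$.

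Let $\ell(z)$ be the loading vector of the first factor $g_{1t}$. Let $h_t$ be the periodic solution of $\varphi(L)h_t=g_{1t}$. For $\varsigma\ne0$, replace the first factor by $h_t+v_t/\varsigma$ and its loading by $\varphi\ell+\varsigma\varpi$. Since $\varphi(L)v=0$, its contribution becomes

$$\ell(L)g_{1t}+a_t+\varsigma\,\varpi(L)h_t.$$

Choose $\varsigma$ so that the last term has Frobenius norm at most $\xi/3$. The new model has $q$ factors and filter length at most $2n$. The construction uses only polynomial arithmetic, Fourier transforms and a triangular linear system. ∎

### 6.3 Proof of Theorem 1 and Corollary 1

**Lemma 1 (Fit on one band).** *Let $\|X\|_F\le1$ and $\|C\|_F\le1$, and put $E=X-C$. Suppose that (4) holds on $I$. Let $\|\cdot\|_\bullet$ be either the Frobenius or the spectral norm. Then some $\mu$ is retained in Step 1 whose candidate fit $F$ satisfies*

$$\|\tilde X_I-F\|_\bullet\le(1+\epsilon)\|\tilde E_I\|_\bullet+3\nu.$$

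*Proof.* Put $e=\|\tilde E_I\|_\bullet+\nu\in[\nu,3]$ and $\epsilon_0=\epsilon/20$, so that $\eta=\epsilon_0^2$. Take a power of two $\mu\in[e/\epsilon_0,2e/\epsilon_0]$. By (4),

$$\tilde X_I=\tilde C_IP+R\Theta^\circ+E^\circ,$$

where $\Theta^\circ_k=3^kH_k$ and

$$E^\circ=\tilde E_I-\sum_{k\le D}Z^k(\tilde E_I,0)H_k+\sum_{k>D}Z^k(\tilde C_I,s\mathbf 1)H_k.$$

The bound in (4) gives $\|\Theta^\circ\|_F\le\eta$ and $\|H_k\|\le\eta4^{-k}$. Since $\|Z\|\le1$, it follows that $\|E^\circ\|_\bullet\le(1+2\eta)e$.

Let $J=W\tilde X_I(I-AA^*)$. The matrix $W\tilde C_IP$ has rank at most $q$. Also $\|W\|\le1$ and $\|WR\|\le\mu$. The Eckart–Young theorem, which holds in both norms, therefore gives

$$\|J\|_\bullet\le\|W(R\Theta^\circ+E^\circ)\|_\bullet\le\mu\eta+(1+2\eta)e\le(1+3\epsilon_0)e.$$

By (6),

$$U+R\Theta=\tilde X_I(I-AA^*),\qquad U^*U+\mu^2\Theta^*\Theta=J^*J. \tag{12}$$

Hence $\|U\|_\bullet\le(1+3\epsilon_0)e$ and $\|\Theta\|\le2\epsilon_0<1/6$. In particular, $\mu$ is retained.

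For any retained $\mu$ and $|\zeta|\le2$, both $\|Q(\zeta)\|$ and $\|\omega(\zeta)\|$ are at most $3\|\Theta\|\le1/2$. Thus $\|A^*S\|\le2$ and $\|s\omega S\|\le s$ on that disc. By Cauchy's estimate, their $k$-th Taylor coefficients have norms at most $2^{1-k}$ and $s2^{-k}$.

Let $u_j$ be the rows of $U$. The first identity in (12) can be rewritten as

$$\tilde x_j=\{y_jA^*+s\omega(\zeta_j)+u_j\}S(\zeta_j).$$

Write $S=\sum_kS_k\zeta^k$. Then $\tilde X_I-F$ equals $\sum_kZ^kUS_k$ plus a truncation error, whose Frobenius norm is at most $2^{-D}(2+s\sqrt T)=\nu$.

The norms of the coefficients of $Q$ sum to at most $\tfrac32\|\Theta\|\le3\epsilon_0$. The Neumann series gives $\sum_k\|S_k\|\le(1-3\epsilon_0)^{-1}$. Therefore

$$\|\tilde X_I-F\|_\bullet\le\frac{1+3\epsilon_0}{1-3\epsilon_0}\,e+\nu\le(1+\epsilon)\|\tilde E_I\|_\bullet+3\nu.\qquad∎$$

**Proof of Theorem 1.** Let $\|X\|_F=1$. By (12), $\|\Theta\|\le1/\mu$ on every band. The largest value of $\mu$ is thus always retained, and the procedure is well defined.

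Let $C$ be a point of the closure of $\mathcal C_{q,m}$ nearest to $X$. That set is closed under scaling, so $C$ is orthogonal to $X-C$ and $\|C\|_F\le1$. The partition given by Proposition 1 for $C$ is feasible in Step 3. It has at most $T$ bands, and those of level zero are fitted exactly. Lemma 1 and the triangle inequality give

$$\|X-\check C\|_F\le(1+\epsilon)d_{q,m}(X)+3\nu\sqrt T\le(1+\epsilon)d_{q,m}(X)+\xi/2.$$

By the Cauchy estimates above, all $y_j$ and all coefficients of $\check C$ have norm at most $s$. Proposition 2 applies, and it gives (7) because $D=O(\log(T/(\epsilon\xi)))$.

There are $O(T)$ bands and $O(D)$ values of $\mu$. No partition has more than $T$ bands. All four steps therefore have the stated running time. ∎

**Proof of Corollary 1.** We reweight the series, in the spirit of the multiplicative weights method (Arora, Hazan and Kale, 2012). Let $\|X\|=1$, and put

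$$\tau=(1+\epsilon/3)\delta_{q+1,m}(X)+\xi/2,\qquad p=\lceil8\epsilon^{-1}\log(2N)\rceil.$$

Let $G_i$ collect the factors found in the first $i$ rounds together with their lags. Put $\Sigma_i=X'M_{G_i}X$, with $\Sigma_0=X'X$. In round $i+1$, apply Theorem 1 to $X\Omega$, where $\Omega=\Sigma_i^{(p-1)/2}$, using accuracy $\epsilon/3$ and tolerance $\xi/2$.

The set $\mathcal C_{q,m}$ is closed under right multiplication by $\Omega$. Hence $d_{q,m}(X\Omega)\le\delta_{q+1,m}(X)\|\Omega\|_F$, and so

$$\operatorname{tr}(\Sigma_{i+1}\Sigma_i^{p-1})=\|M_{G_{i+1}}X\Omega\|_F^2\le\tau^2\operatorname{tr}\Sigma_i^{p-1}.$$

Let $v$ be a unit eigenvector of $\Sigma_{i+1}$ with eigenvalue $\lambda$. Since $\Sigma_{i+1}\le\Sigma_i$, Jensen's inequality gives $v'\Sigma_i^{p-1}v\ge\lambda^{p-1}$. The left side above is therefore at least $\operatorname{tr}\Sigma_{i+1}^p$.

By Hölder's inequality, $\Phi_i=\operatorname{tr}\Sigma_i^p/(N\tau^{2p})$ satisfies $\Phi_{i+1}\le\Phi_i^{1-1/p}$. Also $\Phi_0\le(2/\xi)^{2p}$. Thus

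$$\|M_{G_i}X\|\le\tau N^{1/(2p)}(2/\xi)^{\exp(-i/p)}.$$

For $i=\lceil p\log\{8\epsilon^{-1}\log(2/\xi)\}\rceil$, this is at most $(1+\epsilon/3)\tau$. Take $\hat C=P_{G_i}X$, which has $qi$ factors. ∎

### 6.4 Proof of Theorem 2

*Part (a).* We use Theorem 1.2 of Grigoriev and Pasechnik (2005). Let $Q_1,\dots,Q_k$ be integer polynomials of degree at most two in $n$ variables, and let $p$ be an integer polynomial of degree $d$ in $k$ variables. Their algorithm finds an algebraic point in each connected component of the real zero set of $p(Q_1,\dots,Q_k)$. It uses $(dn)^{O(k)}$ operations on integers, whose size is at most $(dn)^{O(k)}$ times that of the input.

Write $C=G\Gamma'$, where $G$ stacks the lagged factors and $\Gamma=(\lambda_0,\dots,\lambda_{m-1})$. With a slack variable $y$, the inequality in (a) becomes

$$\|X\|_F^2-2\operatorname{tr}(G'X\Gamma)+\operatorname{tr}(G'G\,\Gamma'\Gamma)+y^2-v=0.$$

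The left side is a polynomial of degree two in $2q^2m^2+2$ quadratic forms: the entries of $G'G$ and $\Gamma'\Gamma$, the form $\operatorname{tr}(G'X\Gamma)$, and $y^2$. There are at most $qm(N+T)+1$ variables. After denominators are cleared, the cited theorem applies.

*Part (b).* Take a graph with $k$ vertices, where $k$ is large. Let $(a_{ij})$ be its adjacency matrix and $c$ its clique number, which is NP-hard to compute. By Motzkin and Straus (1965), the maximum of $\sum_{i,j}a_{ij}p_ip_j$ over probability vectors $p$ is $1-1/c$.

*Construction.* Put $m=k+1$, $N=T=4mk$, $\tau=k^{-4}$ and $\beta=k^{-22}$. For a scalar sequence $f$, let $G(f)$ have entries $f_{t-l}$, where $1\le t\le T$ and $0\le l\le k$.

For $1\le i\le k$, let the sequence $\phi_i$ equal $1$ at $t_i=4m(i-1)+m$, equal $\tau$ at $t_i+i$, and vanish elsewhere. The matrices $G_i=G(\phi_i)$ are supported on disjoint sets of rows. Moreover,

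$$\Omega_i:=G_i'G_i=(1+\tau^2)I+\tau J_i,$$

where $J_i$ has ones on the two diagonals at distance $i$ from the main diagonal. Let $P$ project on the span of the columns of all the $G_i$. With coordinate vectors $e_0,\dots,e_k$, define

$$R_i=-\frac12\sum_{j=1}^ka_{ij}(e_0e_j'+e_je_0'),\qquad A=\sum_iG_i\Omega_i^{-1}R_i\Omega_i^{-1}G_i',\qquad X=P+\beta A.$$

The entries of $X$ are rational numbers of polynomial size, and $\|A\|\le k$. We have $d_{1,m}^2(X)=\|X\|_F^2-\sup_f\Psi(f)$, where

$$\Psi(f)=\|P_{G(f)}X\|_F^2=\operatorname{tr}(P_{G(f)}P)+2\beta\operatorname{tr}(P_{G(f)}A)+O(\beta^2k^3).$$

*Factors in the span of the $\phi_i$.* Let $f=\sum_iu_i\phi_i$ with $\|u\|=1$, and put $p_i=u_i^2$. Then $\operatorname{tr}(P_{G(f)}P)=m$. Since $\operatorname{tr}R_i=0$ and $\operatorname{tr}(J_jR_i)=-a_{ij}$,

$$\operatorname{tr}(P_{G(f)}A)=\operatorname{tr}\Big\{\Big(\sum_ip_i\Omega_i\Big)^{-1}\sum_ip_iR_i\Big\}=\tau\sum_{i,j}a_{ij}p_ip_j+O(\tau^2k). \tag{13}$$

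In particular, $\sup_f\Psi(f)>m-\beta$.

*Other factors.* Suppose that $\|f\|=1$ and $\Psi(f)\ge m-\beta$. Then $\operatorname{tr}(P_{G(f)}P)\ge m-\kappa\beta k^2$. Every column of $G(f)$ is therefore within $\gamma=\kappa k\sqrt\beta$ of the range of $P$.

Vectors in that range vanish in the first $k$ rows. The last column of $G(f)$ thus shows that the presample values of $f$ have norm at most $\gamma$. The first and last columns now give polynomials $\psi_i$ and $\chi_i$ of degree at most $k$ such that, in Euclidean norm,

$$f=\sum_i\psi_i(L)\phi_i+O(\gamma),\qquad\sum_i\{L^k\psi_i(L)-\chi_i(L)\}\phi_i=O(\gamma).$$

The terms of the second sum have disjoint supports inside the sample. Also $\|\psi(L)\phi_i\|\ge(1-\tau)\|\psi\|$ for any polynomial $\psi$, where $\|\psi\|$ is the norm of its coefficients. Comparing coefficients of degree above $k$ shows that the nonconstant coefficients of the $\psi_i$ have total norm $O(\gamma)$.

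Hence $f$ is within $O(\gamma)$ of $f^\circ=\sum_i\psi_i(0)\phi_i$. The singular values of $G(f^\circ)$ exceed $1/2$, so $\|P_{G(f)}-P_{G(f^\circ)}\|\le\kappa\sqrt k\,\gamma$. Replacing $f$ by $f^\circ$ therefore changes $\operatorname{tr}(P_{G(f)}A)$ by $O(k^4\sqrt\beta)$.

*Conclusion.* Since $\operatorname{tr}(P_{G(f)}P)\le m$ for every $f$, equation (13) gives

$$\sup_f\Psi(f)=m+2\beta\tau\{1-1/c+O(k^{-3})\}.$$

Different values of $c$ give suprema that differ by at least $k^{-28}$. Since $d_{1,m}^2(X)\le\kappa k^2$ and $T\ge k^2$, a relative error $T^{-16}$ is an absolute error $O(k^{-30})$. Such an approximation determines $c$. ∎

### 6.5 Proof of Proposition 3

Condition on $(f_t^\circ)$ and on the loadings. Let $J$ be the set of indices $0<j<T/2$ with $\sigma_{q_0}^2(\Lambda(z_j))\ge\theta$. By Assumption 3 and mirror symmetry, we may assume $|J|\ge\alpha T/3$. The vectors $\tilde f_j$, $j\in J$, are independent complex Gaussian vectors with identity covariance.

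Take any $C\in\mathcal C_{q_0-1,M}$, with factors $h_t$ and loading polynomial $B$. By (2),

$$\tilde c_{0j}-\tilde c_j=\tilde f_j\Lambda(z_j)-\tilde h_jB(z_j)+\pi(z_j)$$

for a real polynomial $\pi$ of degree below $M$.

Put $\Lambda^\#(z)=z^{m-1}\Lambda(1/z)'$. The matrix $B\Lambda^\#$ is $(q_0-1)\times q_0$ and has degree at most $2M$. Counting coefficients gives a nonzero real polynomial vector $v_0$ of degree at most $2q_0M$ with $B\Lambda^\#v_0=0$. After common factors are removed, $v_0$ vanishes nowhere.

Set $w=\Lambda^\#v_0$, $v=\Lambda w$ and $b=\pi w$. For $j\in J$, the vector $w(z_j)$ is a nonzero element of the range of $\Lambda(z_j)^*$. Hence $\|v(z_j)\|^2\ge\theta\|w(z_j)\|^2$. Multiplying the preceding display by $w(z_j)$ gives

$$\|\tilde c_{0j}-\tilde c_j\|^2\ge\theta\,\frac{|\tilde f_jv(z_j)+b(z_j)|^2}{\|v(z_j)\|^2},\qquad j\in J. \tag{14}$$

The pair $(v,b)$ belongs to a fixed space of real polynomials of dimension $k=O(M)$. For a pair in this space, let $n(v,b)$ count the indices $j\in J$ with

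$$|\tilde f_jv(z_j)+b(z_j)|^2<\|v(z_j)\|^2/4.$$

For a fixed pair, each of these events has probability at most $1/4$, because the standard complex Gaussian density is at most $1/\pi$.

Each inequality is quadratic in the $k$ coefficients. By Warren (1968), $n\ge k$ real quadratic polynomials in $k$ variables realize at most $(\kappa n/k)^k$ sign patterns. Symmetrization and the sub-Gaussian maximal inequality therefore give

$$\mathbb E\sup_{v,b}|n(v,b)-\mathbb En(v,b)|\le\kappa\sqrt{Tk\log(\kappa T/k)}=o(T).$$

With probability approaching one, $n(v,b)\le|J|/2$ for all pairs simultaneously. Then (14) yields $\|C_0-C\|_F^2\ge\theta|J|/8\ge\alpha\theta T/24$ for every $C$. ∎

### 6.6 Proof of Theorem 3

In this subsection and the next, $\kappa$ may depend on the fixed constants in the hypotheses.

*Step 1: The errors on each band.* For complex unit vectors $u$ and $v$, the variable $\operatorname{Re}(u^*\tilde E_Iv)$ has the form $\operatorname{tr}(Y'E)$ with $\|Y\|_F\le1$. Apply Assumption 1 on $1/4$-nets of the two unit spheres, which contain at most $9^{2|I|+2N}$ pairs. A union bound over the $O(T)$ bands shows that, with probability approaching one,

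$$e_I^2:=(\|\tilde E_I\|+1)^2\le\kappa(N+|I|+\log T)\qquad\text{for every band }I.$$

Since $\mathbb E\|E\|_F^2\le\sigma^2NT$, we may also assume that $\|C_0\|_F\le\varkappa$ and $D\le\kappa\log T$.

Every candidate fit has rank at most $r=(q_{\max}+1)(D+1)$ on its band. The partitions used below have $O(m\log T)$ bands, and for such a partition

$$r\sum_Ie_I^2\le\kappa NTa_{NT}. \tag{15}$$

*Step 2: The fit with $q_0$ factors.* Let $\mathcal P_0$ be the partition of Proposition 1 for $C_0/\varkappa$. Apply Lemma 1 with $C_0/\varkappa$ as both data and model. It gives a matrix $\bar C$ that has rank at most $r$ on each band of $\mathcal P_0$ and satisfies $\|\bar C-C_0\|_F\le3\nu\varkappa\sqrt T\le1$.

Put $\bar E=X-\bar C$, and write $\bar C_I$ and $\bar E_I$ for the Fourier blocks. Then $\|\bar E_I\|\le e_I$.

Next apply Lemma 1 to the actual data, in spectral norm. On each band of $\mathcal P_0$, some candidate $F$ has $\|\tilde X_I-F\|\le2e_I$. The matrix $F-\bar C_I$ has rank at most $2r$ and norm at most $3e_I$. Expanding the square gives

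$$\|\tilde X_I-F\|_F^2\le\|\bar E_I\|_F^2+30re_I^2.$$

The choices made in Steps 2 and 3 of the procedure can only improve the total. By (15),

$$\|X-\check C_{q_0}\|_F^2\le\|\bar E\|_F^2+\kappa NTa_{NT}. \tag{16}$$

*Step 3: The fit with any number of factors.* Let $\Delta_q=\check C_q-\bar C$. The common refinement of $\mathcal P_0$ and the selected partition consists of $O(m\log T)$ bands. On each of them, $\Delta_q$ has rank at most $2r$. By (15) and the Cauchy–Schwarz inequality,

$$|\operatorname{tr}(\bar E'\Delta_q)|\le\sum_I\sqrt{2r}\,e_I\|\tilde\Delta_{q,I}\|_F\le\sqrt{\kappa NTa_{NT}}\,\|\Delta_q\|_F.$$

Combining this with (16) gives

$$\|X-\check C_q\|_F^2-\|X-\check C_{q_0}\|_F^2\ge\tfrac12\|\Delta_q\|_F^2-\kappa NTa_{NT}. \tag{17}$$

*Step 4: Comparison of the criteria.* If $q>q_0$, the gain in fit allowed by (17) is smaller than the added penalty, because $g/a_{NT}\to\infty$.

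If $q<q_0$, Proposition 2 places $\check C_q$ within distance one of $\mathcal C_{q_0-1,M}$, where $M=\lceil\kappa m\log^3T\rceil=o(T)$. Proposition 3 then gives $\|\Delta_q\|_F\ge\sqrt{\alpha\theta T/24}-2$. By hypothesis, $\theta T$ is of larger order than both $NTg$ and $NTa_{NT}$. The loss in fit therefore exceeds the saving in penalty.

It follows that $\hat q=q_0$ with probability approaching one. Taking $q=q_0$ in (17) gives the stated rate. ∎

### 6.7 Proof of Proposition 4

Take two independent standard Gaussian white noise factors. The first loads only on series 1, contemporaneously, with loading $\sqrt\theta$. The second loads only on the other series. Write $C_1$ and $C_2$ for their contributions.

Suppose first that $Nm\le T\log T$, so that $\theta=O(1)$. Give the second factor a contemporaneous loading vector of squared norm $\theta$. Then $C_2$ itself satisfies Assumption 1. In this case, let $\mathcal G$ be the sure event.

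Otherwise, draw the loadings of the second factor at lags $0,\dots,m-1$ independently from $N(0,2\theta/((N-1)m))$, and independently of the factors. At each frequency, its squared loading norm has mean $2\theta$ and variance at most $8\theta^2/(N-1)$. By the inequalities of Chebyshev and Markov, this squared norm exceeds $\theta$ at half of the frequencies with probability approaching one.

The lag matrix $G$ of the second factor is a submatrix of a circulant of order $T+m-1$. The eigenvalues of that circulant are Gaussian, with variance at most $2T$. Hence the event $\mathcal G=\{\|G\|^2\le\kappa T\log T\}$ has probability approaching one.

Given the factor, $C_2$ is centered Gaussian, and its covariance matrix has norm $2\theta\|G\|^2/((N-1)m)$. This norm is bounded on $\mathcal G$. Thus $1_{\mathcal G}C_2$ satisfies Assumption 1.

In either case, compare two models. The first has common component $C_1$ and error $1_{\mathcal G}C_2$. The second has common component $C_1+C_2$ and no error. Both satisfy Assumptions 1–3, and their panels agree on $\mathcal G$. The same is true after a common matrix of independent standard normal errors is added to both. ∎
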